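\documentclass[10pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Var}{\operatorname{\mathbf{Var}}}
\newcommand{\Cov}{\operatorname{\mathbf{Cov}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\mcl}{\mathcal}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\dr}{\partial}
\renewcommand{\d}{\mathrm{d}}

\begin{document}

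\title[A short proof of the Hopf formula for centered Ising spins]{A short proof of the Hopf formula for non-convex\\ multi-species spin glasses with centered Ising spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Issa and Mourrat showed that the free energy of a multi-species spin glass with centered $\pm1$ spins converges to a Hopf formula, whether or not the covariance function is convex. We give a short proof of their theorem. The main step is a bound on the variance of the overlap at each level of a finite hierarchy of random fields. It follows from an integration by parts and the Brascamp--Lieb inequality for a linear function. A single interpolation and Brouwer's fixed point theorem then identify the limit.
\end{abstract}

\maketitle

\section{Introduction}

This paper gives a short proof of the formula of Chen, Issa and Mourrat \cite{CIM} for the limit free energy of multi-species spin glasses with centered $\pm1$ spins. We first recall the model, in their notation. A finite set $\sS$ indexes the species, and for each $N$ the sites $\{1,\dots,N\}$ are split into disjoint sets $(I_{N,s})_{s\in\sS}$. The vector $\lambda_N=(|I_{N,s}|/N)_{s\in\sS}$ is assumed to converge to some $\lambda_\infty\in(0,1)^\sS$. The overlap of $x,y\in\R^N$ is
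\[
R_N(x,y)=(R_{N,s}(x,y))_{s\in\sS},\qquad R_{N,s}(x,y)=\frac1N\sum_{n\in I_{N,s}}x_ny_n .
\]
We are given an absolutely convergent power series $\xi:\R^\sS\to\R$, not necessarily convex, and for each $N$ a centered Gaussian field $H_N$ on $\Sigma_N=\{-1,1\}^N$ such that
\begin{equation}\label{e.cov}
\E[H_N(\sigma)H_N(\sigma')]=N\xi(R_N(\sigma,\sigma')).
\end{equation}
For $t\ge0$, the free energy is
\begin{equation}\label{e.FN0}
\bar F_N(t,0)=-\frac1N\E\log\sum_{\sigma\in\Sigma_N}2^{-N}\exp\big(\sqrt{2t}H_N(\sigma)-Nt\xi(\lambda_N)\big).
\end{equation}
Write $\mcl Q$ for the set of right-continuous increasing maps from $[0,1)$ to $\R_+$, and $\mcl Q_r=\mcl Q\cap L^r$. The word ``increasing'' is always meant in the weak sense. Adding a hierarchical random field parametrized by $q\in\mcl Q_1^\sS$ gives the enriched free energy $\bar F_N(t,q)$, whose definition is recalled in Section~\ref{s.enriched}. Let $\psi_\circ:\mcl Q_1\to\R$ be the enriched free energy of a single spin at $t=0$, and put
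\[
\psi(q)=\sum_{s\in\sS}\lambda_{\infty,s}\psi_\circ(q_s),\qquad
\mcl J_{t,q}(q',p)=\psi(q')+\la q-q',p\ra+t\int_0^1\xi(p).
\]
Here $\la\cdot,\cdot\ra$ is the scalar product of $L^2=L^2([0,1);\R^\sS)$, and $\int_0^1\xi(p)$ stands for $\int_0^1\xi(p(r))\,\d r$.

\begin{theorem}[{\cite[Theorem~1.1]{CIM}}]\label{t.main}
For the model above, and for all $t\ge0$ and $q\in\mcl Q_2^\sS$,
\begin{equation}\label{e.main}
\lim_{N\to\infty}\bar F_N(t,q)=f(t,q):=\sup_{p\in\mcl Q_\infty^\sS}\ \inf_{q'\in\mcl Q_\infty^\sS}\mcl J_{t,q}(q',p).
\end{equation}
Furthermore, $f$ is the Lipschitz viscosity solution of
\begin{equation}\label{e.hj}
\dr_tf-\int_0^1\xi(\dr_qf)=0\quad\text{on }\R_+\times\mcl Q_2^\sS,\qquad f(0,\cdot)=\psi .
\end{equation}
\end{theorem}

The meaning of \eqref{e.hj} is recalled in Section~\ref{s.hj}. To prove \eqref{e.main}, we work at fixed $N$ with paths made of $k$ steps of equal length, and we proceed in three stages.

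(1) The $k$ random fields $h_0,\dots,h_{k-1}$ and a sampled configuration $\sigma$ have an explicit joint density. We integrate by parts in the single variable $h_l$, in the direction of $\sigma$. This shows that the variance of the overlap at level $l$ is at most three times the increment of its mean from level $l$ to level $l+1$, up to an error that vanishes as $N\to\infty$ if all the increments of $q$ are positive (Proposition~\ref{p.conc}). The bounds telescope, so $\bar F_N$ solves the equation in \eqref{e.hj} up to $O(1/k)$.

(2) For \emph{every} step path $p\le\lambda_\infty$, an ordinary differential equation then produces a path $\Gamma(p)$, continuous in $p$, with $\bar F_N(t,q)\simeq\mcl J_{t,q}(\Gamma(p),p)$. The lower bound in \eqref{e.main} follows at once.

(3) By Brouwer's theorem, some $p$ satisfies $p=\dr_q\psi(\Gamma(p))$. We show that $\psi$ is convex, so $\Gamma(p)$ minimizes $\mcl J_{t,q}(\cdot,p)$ for this $p$. This is the upper bound.

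Beyond textbook material, the proof of \eqref{e.main} quotes only the Brascamp--Lieb inequality for linear functions. We also check directly that $f$ solves \eqref{e.hj}, taking from \cite{CX} only the framework for the equation and the uniqueness of solutions.

\medskip
\noindent\textbf{Related works.}
For convex $\xi$, the limit is given by the Parisi formula \cite{Guerra,Talagrand,BCMT,PanMulti}. The proof of Theorem~\ref{t.main} in \cite{CIM} combines the Hamilton--Jacobi bound of \cite{M1,M2} with a cavity computation, and both parts rest on ultrametricity \cite{PanUltra}. It also passes through vector spins and rational proportions. None of this is needed here.

Aronow and Lopatto \cite{AL} found another route to overlap concentration in the Sherrington--Kirkpatrick model. Given a sampled configuration, the disorder has a log-concave law, so the Brascamp--Lieb inequality applies, and the spin-flip symmetry removes the conditioning. The idea was developed for non-convex models in \cite{Ho2,BM,BCHIM}, and Step~1 in the proof of Proposition~\ref{p.conc} is an instance of it. The papers \cite{BM,BCHIM} go beyond Theorem~\ref{t.main}, covering external fields and vector spins. They work with a diffusion in $\R^N$. The Hopf formula is obtained in \cite{BCHIM} from the joint convexity of a constrained free energy, proved with a matrix-valued Brascamp--Lieb inequality and an approximation of cascades by finite trees.

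The closest work is that of Camilli, Contucci and Mingione \cite{CCM}, who prove \eqref{e.main} at $q=0$ by adaptive interpolation in the sense of \cite{BarM}. They also use equally spaced levels, and stage~(2), with its secant velocity, is their argument for one of the two bounds. We simplify their proof in two places. First, their concentration estimate comes from a general theorem modeled on \cite{AL,BM}, and leaves an error of order $k^{-1/3}$ as $N\to\infty$. We replace it by a computation of less than a page, which gives $k^{-1}$. Second, their other bound needs a second interpolation, driven by a regularized optimizer of the variational problem. The fixed point in stage~(3) removes this step. To our knowledge, these two arguments are new. The general principle of combining Gaussian integration by parts with the concentration of a linear function of the disorder goes back to \cite{GG}.

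The convexity of $\psi$ is due to \cite{CIM} and \cite{Ho1}, and is quoted in \cite{CCM}. We include a complete proof. It uses the sign pattern of the Hessian found in \cite{CIM}. There the signs are deduced from a monotonicity theorem of Panchenko \cite{PanQ}. We use the same class of monotone functions as \cite{PanQ}, but read the signs directly from the derivative formulas. The use of convexity in stage~(3) is also as in \cite{CIM}.

\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{s.enriched} defines $\bar F_N$ and computes its derivatives. Section~\ref{s.convex} treats the convexity of $\psi$, and Section~\ref{s.conc} the variance bound. Section~\ref{s.hj} shows that $f$ solves \eqref{e.hj}. Stages (2) and (3) are carried out in Section~\ref{s.main}.

\section{Enriched model and regularity properties}\label{s.enriched}

This section collects classical facts about the enriched free energy, with proofs. The letter $C$ denotes constants that depend only on $\xi$ and $\sS$, and $|q|_{L^1}=\sum_s\int_0^1|q_s|$. The indices $i,j,l$ refer to levels, $s$ to species and $n$ to sites.

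\subsubsection*{The free energy}
For $k\ge1$, let $\mcl P_k$ be the cone of paths in $\mcl Q^\sS$ that are constant on each interval $[l/k,(l+1)/k)$. We identify $q\in\mcl P_k$ with its values $q_0\le\dots\le q_{k-1}$ in $\R_+^\sS$, and set
\[
q_{-1}=0,\qquad \gap(q)=\min_{0\le l<k,\ s\in\sS}\,(q_{l,s}-q_{l-1,s}).
\]
Fix $t\ge0$ and $q\in\mcl P_k$. Let $h_{-1}=0,h_0,\dots,h_{k-1}$ be a random walk in $\R^N$, independent of $H_N$, whose increments $h_{l,n}-h_{l-1,n}$ are independent centered Gaussians, of variance $2(q_{l,s}-q_{l-1,s})$ when $n\in I_{N,s}$. For $x\in\R^N$, define
\begin{align}
H_N^{t,q}(\sigma,x)&=\sqrt{2t}H_N(\sigma)-Nt\xi(\lambda_N)+x\cdot\sigma-Nq_{k-1}\cdot\lambda_N,\notag\\
X_{k-1}(x)&=\log\sum_{\sigma\in\Sigma_N}2^{-N}\exp H_N^{t,q}(\sigma,x),\notag\\
X_{l-1}(x)&=\frac kl\log\E\Big[\exp\Big(\frac lkX_l(x+h_l-h_{l-1})\Big)\Bigm|H_N\Big]\qquad(1\le l<k).\label{e.rec}
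\end{align}
Each $X_l$ is also a function of $H_N\in\R^{\Sigma_N}$. The enriched free energy is
\begin{equation}\label{e.FN}
\bar F_N(t,q)=-\frac1N\E X_0(h_0),
\end{equation}
which reduces to \eqref{e.FN0} at $q=0$. Regarding $q$ as an element of $\mcl P_{mk}$ merely repeats each $h_l$ and each $X_l$ $m$ times, so \eqref{e.FN} does not depend on the choice of $k$. By \eqref{e.lip} below, $\bar F_N(t,\cdot)$ extends by continuity to $\mcl Q_1^\sS$. This is the function defined in \cite{CIM} through a Poisson--Dirichlet cascade, since that function is $L^1$-continuous and equals \eqref{e.FN} on step paths; see \cite[Theorem~5.25]{DM} and \cite[Sections~4 and~5]{CM}.

We write $\psi_\circ=\bar F_1(0,\cdot)$ for the model with one species and one spin. At $t=0$ the recursion splits over the sites, so
\begin{equation}\label{e.init}
\bar F_N(0,q)=\sum_{s\in\sS}\lambda_{N,s}\psi_\circ(q_s).
\end{equation}

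\subsubsection*{The tilted measure}
Let $\gamma$ be the Gaussian law of $\omega=(H_N,h_0,\dots,h_{k-1})$. We define a measure on pairs $(\omega,\sigma)$ by
\begin{equation}\label{e.P}
\bP(\d\omega,\sigma)=2^{-N}e^{-W_\sigma(\omega)}\gamma(\d\omega),\qquad
W_\sigma(\omega)=\frac1k\sum_{l=0}^{k-1}X_l(h_l)-H_N^{t,q}(\sigma,h_{k-1}).
\end{equation}
Its density factorizes as
\[
2^{-N}e^{-W_\sigma}=\Big(\prod_{l=1}^{k-1}e^{\frac lk(X_l(h_l)-X_{l-1}(h_{l-1}))}\Big)\,2^{-N}e^{H_N^{t,q}(\sigma,h_{k-1})-X_{k-1}(h_{k-1})},
\]
and each factor is a transition density, by the definition of the $X_l$. Thus $\bP$ is a probability measure, the pair $(H_N,h_0)$ keeps its law, and $(h_0,\dots,h_{k-1},\sigma)$ is a Markov chain given $H_N$. The symbols $\bE$, $\Var$ and $\Cov$ refer to $\bP$.

For $0\le l<k$, let $\mcl F_l$ be generated by $H_N,h_0,\dots,h_l$, and let $M_l=\bE[\sigma\,|\,\mcl F_l]$. Put $M_k=\sigma$ and $\pi_l=\bE R_N(M_l,M_l)$. Since $(M_l)$ is a martingale,
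\begin{equation}\label{e.mart}
\pi_{l+1}-\pi_l=\bE R_N(M_{l+1}-M_l,M_{l+1}-M_l),\qquad 0\le\pi_0\le\dots\le\pi_k=\lambda_N .
\end{equation}
The values $\pi_0,\dots,\pi_{k-1}$ define a path $\pi(t,q)\in\mcl P_k$, which again does not depend on the choice of $k$. Finally, given $(\omega,\sigma)$, we draw a replica $\sigma^l$ from $\bP(\sigma\in\cdot\,|\,\mcl F_l)$. The overlap at level $l$ is $R^l=R_N(\sigma,\sigma^l)$. It satisfies $\bE[R^l\,|\,\mcl F_l]=R_N(M_l,M_l)$, and hence $\bE R^l=\pi_l$.

\subsubsection*{Differentiability}
The $X_l$ grow at most linearly in the Gaussian variables, and their derivatives at most polynomially. This justifies all the differentiations and integrations by parts below. Let $\dr$ be the derivative in a parameter, or in a variable that has not been integrated out at level $l$. Each step of the recursion averages $\dr$ against the corresponding transition density, so
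\begin{equation}\label{e.chain}
\dr\big(X_l(h_l)\big)=\bE\big[\dr\big(H_N^{t,q}(\sigma,h_{k-1})\big)\bigm|\mcl F_l\big].
\end{equation}

\begin{lemma}[Derivatives in the field]\label{l.X}
Each $X_l$ is jointly convex in $(H_N,x)$. Its derivatives in $x$ satisfy $\nabla X_l(h_l)=M_l$ and, as symmetric matrices,
\begin{equation}\label{e.hess}
k\nabla^2X_l(h_l)\ge\Cov(\sigma\,|\,\mcl F_l).
\end{equation}
\end{lemma}

\begin{proof}
By H\"older's inequality, $X_{k-1}$ is convex and \eqref{e.rec} preserves convexity. The formula for the gradient is a case of \eqref{e.chain}. A second differentiation gives $\nabla^2X_{k-1}(h_{k-1})=\Cov(\sigma\,|\,\mcl F_{k-1})$ and, for $1\le l<k$,
\[
k\nabla^2X_{l-1}(h_{l-1})=\bE[k\nabla^2X_l(h_l)\,|\,\mcl F_{l-1}]+l\Cov(M_l\,|\,\mcl F_{l-1}).
\]
Now \eqref{e.hess} follows by downward induction from the law of total covariance.
\end{proof}

\begin{proposition}[Derivatives of $\bar F_N$]\label{p.der}
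The function $\bar F_N$ is $C^1$ on $\R_+\times\mcl P_k$, with
\begin{equation}\label{e.der}
\dr_t\bar F_N=\frac1k\sum_{l=0}^{k-1}\bE\,\xi(R^l),\qquad \dr_{q_{l,s}}\bar F_N=\frac1k\pi_{l,s}.
\end{equation}
The map $\pi$ is continuous on $\R_+\times\mcl P_k$, and it is Lipschitz in $q$ on compact subsets of $\R_+\times\{\gap>0\}$. If $\gap(q)>0$ and $0\le i<j<k$, then
\begin{equation}\label{e.derX}
(\dr_{q_{j,s}}X_i)(h_i)=-\frac Nk\,\bE[R_{N,s}(M_j,M_j)\,|\,\mcl F_i].
\end{equation}
\end{proposition}

\begin{proof}
We use $t$ and the increments of $q$ as parameters. Each parameter $a$ enters $H_N^{t,q}(\sigma,h_{k-1})$ through a single term
\[
\sqrt{2a}\,z\cdot w(\sigma)-aNc(\lambda_N),\qquad\text{where}\quad w(\sigma)\cdot w(\sigma')=Nc(R_N(\sigma,\sigma')).
\]
Here $w$ is deterministic, and $z$ is a standard Gaussian vector, independent of the others, that is revealed at some level $j$. For $a=t$ we have $j=0$ and $c=\xi$. For $a=q_{j,s}-q_{j-1,s}$ we have $c(x)=x_s$. In particular, $\bar F_N$, $\pi_l$ and $\bE\xi(R^l)$ are smooth functions of the square roots of the parameters. This gives the regularity of $\pi$.

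Let $\mcl F_{-1}$ be trivial and $X_{-1}(h_{-1})=\E X_0(h_0)$, so that \eqref{e.chain} also holds for $l=-1$. For $a>0$ and $-1\le i<j$, it gives
\[
\dr_aX_i(h_i)=\bE\Big[\frac{z\cdot w(\sigma)}{\sqrt{2a}}-Nc(\lambda_N)\Bigm|\mcl F_i\Big],\qquad
-\frac{\nabla_zW_\sigma}{\sqrt{2a}}=w(\sigma)-\frac1k\sum_{l=j}^{k-1}\bE[w(\sigma)\,|\,\mcl F_l].
\]
Gaussian integration by parts replaces $z$ by $-\nabla_zW_\sigma$ in the first formula. As $|w(\sigma)|^2=Nc(\lambda_N)$, we get
\[
\dr_aX_i(h_i)=-\frac Nk\sum_{l=j}^{k-1}\bE[c(R^l)\,|\,\mcl F_i].
\]
The derivative in $q_{j,s}$ is the derivative in $q_{j,s}-q_{j-1,s}$ minus the derivative in $q_{j+1,s}-q_{j,s}$, the latter being absent if $j=k-1$. This proves \eqref{e.derX}. Taking $i=-1$ proves \eqref{e.der} when all parameters are positive, and the formulas extend to the boundary because their right sides are continuous.
\end{proof}

Thus $\pi(t,q)$ is the gradient of $\bar F_N(t,\cdot)$ on $\mcl P_k$ for the scalar product $\la\cdot,\cdot\ra$. In view of \eqref{e.mart} and $\psi_\circ(0)=0$, we obtain
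\begin{equation}\label{e.lip}
|\bar F_N(t,q)-\bar F_N(t,q')|\le|q-q'|_{L^1},\qquad 0\le\psi_\circ(q_s)\le\int_0^1q_s,
\end{equation}
first for $q,q'\in\bigcup_k\mcl P_k$, and then on $\mcl Q_1^\sS$ by density. We will also need the following standard consequence of \eqref{e.cov}.

\begin{lemma}\label{l.xi}
The coefficients of the power series $\xi$ are nonnegative.
\end{lemma}

\begin{proof}
Fix a multi-index $\alpha$. For $N$ large, choose a set $A$ with $\alpha_s$ sites in each $I_{N,s}$, and write $\sigma_A=\prod_{n\in A}\sigma_n$ and $\mathbf 1=(1,\dots,1)$. The variance of $2^{-N}\sum_\sigma\sigma_AH_N(\sigma)$ equals
\[
N2^{-N}\sum_{\sigma}\sigma_A\,\xi(R_N(\sigma,\mathbf 1))=N^{1-|\alpha|}\,\E\,\dr^\alpha\xi(R_N(u,\mathbf 1)),
\]
where the $u_n$ are independent, uniform on $[-1,1]$ for $n\in A$ and uniform on $\{-1,1\}$ otherwise. Here we used $g(1)-g(-1)=\int_{-1}^1g'$ at each site of $A$. Since $R_N(u,\mathbf 1)$ is bounded and tends to $0$ in probability, $\dr^\alpha\xi(0)\ge0$.
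\end{proof}

\section{Convexity of \texorpdfstring{$\psi$}{psi}}\label{s.convex}

In this section we show that $\psi$ lies above its tangent planes at step paths. Set
\[
\mcl K=\{p\in\mcl Q^\sS:\ p_s\le\lambda_{\infty,s}\text{ for all }s\},\qquad\mcl K_k=\mcl K\cap\mcl P_k .
\]
Proposition~\ref{p.der} and \eqref{e.mart}, applied to a single spin, show that $\psi$ is $C^1$ on $\mcl P_k$. Its gradient for $\la\cdot,\cdot\ra$ is a continuous map $\dr_q\psi:\mcl P_k\to\mcl K_k$, and the path $\dr_q\psi(q)$ does not depend on the choice of $k$.

\begin{proposition}[Convexity of $\psi$]\label{p.convex}
For all $q\in\mcl P_k$ and $q'\in\mcl Q_1^\sS$,
\[
\psi(q')\ge\psi(q)+\la\dr_q\psi(q),q'-q\ra .
\]
\end{proposition}

\begin{proof}
By density, we may assume that $q'\in\mcl P_{mk}$ for some $m$. So it is enough to show that $\psi$ is convex on every $\mcl P_k$. By continuity and the definition of $\psi$, this reduces to showing that the Hessian of $\psi_\circ$ is positive semidefinite on $\{0<q_0<\dots<q_{k-1}\}$. We thus take one spin and $t=0$. By \eqref{e.der}, the Hessian is the symmetric matrix $B_{ij}=k^{-1}\dr_{q_j}\pi_i$.

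\smallskip
\noindent\textit{Step 1. A preserved class of functions.}
Let $\mcl C$ be the set of bounded smooth even functions on $\R$ that are increasing on $\R_+$. Each $X_l$ is even and convex with $|X_l'|\le1$, so $(X_l')^2\in\mcl C$. Let $\mcl L_l$ be the transition operator from $h_{l-1}$ to $h_l$ under $\bP$, so that
\begin{equation}\label{e.pi}
\pi_i=\mcl L_0\cdots\mcl L_i[(X_i')^2](0).
\end{equation}
For even $g$, the number $\mcl L_lg(x)$ is the mean of $g$ under the probability measure $\nu_{l,x}$ on $\R_+$ with density proportional to
\[
\cosh\Big(\frac{xy}{a_l}\Big)\exp\Big(\frac lkX_l(y)-\frac{y^2}{2a_l}\Big),\qquad a_l=2(q_l-q_{l-1}).
\]
Hence $\mcl L_lg$ is even, and $(\mcl L_lg)'(x)$ is the covariance under $\nu_{l,x}$ of $g$ and $y\mapsto(y/a_l)\tanh(xy/a_l)$. Two increasing functions of a real random variable have nonnegative covariance. Applying this for $x\ge0$ shows that $\mcl L_l$ maps $\mcl C$ into $\mcl C$.

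\smallskip
\noindent\textit{Step 2. Off-diagonal entries.}
Fix $i<j$, and let a dot denote $-\dr_{q_j}$. For $l\le i$, formula \eqref{e.derX} and Step~1 give
\[
\dot X_l=k^{-1}\mcl L_{l+1}\cdots\mcl L_j[(X_j')^2]\in\mcl C.
\]
In particular $X_i'\dot X_i'\ge0$. Also, $a_l$ does not depend on $q_j$. So for a fixed $g\in\mcl C$, the number $\dot{\mcl L}_lg(x)$ is $l/k$ times the covariance of $g$ and $\dot X_l$ under $\nu_{l,x}$, which is nonnegative. The product rule in \eqref{e.pi} yields
\[
\dot\pi_i=\mcl L_0\cdots\mcl L_i[2X_i'\dot X_i'](0)+\sum_{l=0}^i\mcl L_0\cdots\mcl L_{l-1}\dot{\mcl L}_l\mcl L_{l+1}\cdots\mcl L_i[(X_i')^2](0)\ge0 .
\]
By symmetry, $B_{ij}\le0$ whenever $i\ne j$.

\smallskip
\noindent\textit{Step 3. Row sums.}
We have $\pi_i=\E g(\sqrt{2q_0}Z)$, where $Z$ is a standard Gaussian and $g=\mcl L_1\cdots\mcl L_i[(X_i')^2]\in\mcl C$. Adding the same positive number to all the $q_l$ shifts each $X_l$ by a constant and leaves $g$ unchanged, so it increases $\pi_i$. Therefore $\sum_jB_{ij}\ge0$. By Step~2 this reads $B_{ii}\ge\sum_{j\ne i}|B_{ij}|$, and a symmetric matrix with this property is positive semidefinite.
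\end{proof}

\section{Concentration of the overlap}\label{s.conc}

The next estimate is the main step of the proof.

\begin{proposition}[Variance at one level]\label{p.conc}
Let $t\ge0$, and let $q\in\mcl P_k$ satisfy $\gap(q)\ge\eta>0$. For all $0\le l<k$ and $s\in\sS$,
\[
\Var(R^l_s)\le3(\pi_{l+1,s}-\pi_{l,s})+\frac{7k^2}{N\eta}.
\]
\end{proposition}

We use the following form of the Brascamp--Lieb inequality. The degenerate case follows from the nondegenerate one by restricting to the support of the measure.

\begin{theorem}[{\cite[Theorem~5.1]{BL}}]\label{t.BL}
Let $\gamma$ be a centered Gaussian measure on $\R^d$, and let $W:\R^d\to\R$ be convex. The variance of a linear function under the probability measure proportional to $e^{-W}\gamma$ is at most its variance under $\gamma$.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{p.conc}]
Define $v\in\R^N$ by $v_n=k\sigma_n/N$ for $n\in I_{N,s}$, and $v_n=0$ otherwise. Let
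\[
D=v\cdot\nabla_{h_l},
\]
where $H_N$, $\sigma$ and \emph{all} the $h_j$ with $j\ne l$ are held fixed. Under $\gamma$, the walk $(h_j)$ has a density proportional to $e^{-V}$, with
\[
V=\sum_{j=0}^{k-1}\sum_{s'\in\sS}\sum_{n\in I_{N,s'}}\frac{(h_{j,n}-h_{j-1,n})^2}{4(q_{j,s'}-q_{j-1,s'})}.
\]
We set
\[
\Lambda=DV,\qquad\eps=D^2V,\qquad S=D(V+W_\sigma),\qquad Y_j=R_{N,s}(\sigma,M_j)=\frac{v\cdot M_j}{k}.
\]
The variable $h_l$ appears in at most two increments, so $\eps$ is a constant with $\eps\le|v|^2/\eta\le k^2/(N\eta)$. Since $\nabla X_l(h_l)=M_l$ and $v\cdot\sigma=k\lambda_{N,s}$, the definition \eqref{e.P} gives
\begin{equation}\label{e.S}
S=\Lambda+Y_l-k\lambda_{N,s}\mathbf 1_{\{l=k-1\}}.
\end{equation}
Integrating by parts in $h_l$ against $e^{-V-W_\sigma}$, we have
\begin{equation}\label{e.ibp}
\bE[Sg]=\bE[Dg]
\end{equation}
for every smooth $g(\omega,\sigma)$ such that $g$ and $Dg$ grow at most polynomially.

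\smallskip
\noindent\textit{Step 1. We show that $\Var(\Lambda)\le\eps$.}
For fixed $\sigma$, the function $\Lambda$ is linear in $\omega$. Its variance under $\gamma$ is $\E(DV)^2=D^2V=\eps$, by integration by parts against $e^{-V}$. The function $W_\sigma$ is convex by Lemma~\ref{l.X}, so Theorem~\ref{t.BL} gives $\Var(\Lambda\,|\,\sigma)\le\eps$. For $\tau\in\Sigma_N$, consider the map
\[
(H_N,h_0,\dots,h_{k-1},\sigma)\mapsto(H_N(\tau\,\cdot),\tau h_0,\dots,\tau h_{k-1},\tau\sigma),
\]
where products are taken site by site. It preserves $\gamma$, by \eqref{e.cov}. It leaves $H_N^{t,q}(\sigma,h_{k-1})$ and each $X_j(h_j)$ unchanged, so it preserves $\bP$. It also leaves $\Lambda$ unchanged. As $\tau$ is arbitrary, $\bE[\Lambda\,|\,\sigma]$ does not depend on $\sigma$, and the claim follows.

\smallskip
\noindent\textit{Step 2. We bound the variance in terms of $A=\bE[DY_l]$.}
Taking $g=S$ in \eqref{e.ibp} gives $\bE S^2=\eps+A$. By \eqref{e.S} and Step~1,
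\[
\Var(Y_l)\le2\bE S^2+2\Var(\Lambda)\le2A+4\eps .
\]
Given $(\omega,\sigma)$, the overlap $R^l_s=v\cdot\sigma^l/k$ has mean $Y_l$. By \eqref{e.hess}, its conditional variance is
\[
k^{-2}\,v\cdot\Cov(\sigma\,|\,\mcl F_l)v\le k^{-1}\,v\cdot\nabla^2X_l(h_l)v=DY_l .
\]
Adding the two contributions, we find $\Var(R^l_s)\le3A+4\eps$.

\smallskip
\noindent\textit{Step 3. We bound $A$.}
The vector $M_{l+1}$ equals $\nabla X_{l+1}(h_{l+1})$ if $l<k-1$, and $\sigma$ if $l=k-1$. In both cases it does not involve $h_l$, so $DY_{l+1}=0$. Taking $g=Y_l-Y_{l+1}$ in \eqref{e.ibp}, we get
\[
2A=2\bE[Sg]\le\bE S^2+\bE g^2=\eps+A+\bE g^2 .
\]
By the Cauchy--Schwarz inequality, $g^2\le R_{N,s}(M_{l+1}-M_l,M_{l+1}-M_l)$. Hence \eqref{e.mart} gives $A\le\eps+\pi_{l+1,s}-\pi_{l,s}$. Together with Step~2, this proves the proposition.
\end{proof}

\begin{corollary}[Approximate equation]\label{c.hj}
If $t\ge0$ and $q\in\mcl P_k$ satisfies $\gap(q)\ge\eta>0$, then
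\[
\Big|\dr_t\bar F_N(t,q)-\int_0^1\xi(\pi(t,q))\Big|\le C\Big(\frac1k+\frac{k^2}{N\eta}\Big).
\]
\end{corollary}

\begin{proof}
The vector $R^l$ lies in $[-1,1]^\sS$ and has mean $\pi_l$. By Taylor's formula, $|\bE\xi(R^l)-\xi(\pi_l)|\le C\sum_s\Var(R^l_s)$. We average over $l$ and use \eqref{e.der}, Proposition~\ref{p.conc}, and the bound $\sum_{l,s}(\pi_{l+1,s}-\pi_{l,s})\le1$ from \eqref{e.mart}.
\end{proof}

\section{Hamilton--Jacobi equation}\label{s.hj}

We now study the function $f$ defined in \eqref{e.main}. Let
\[
\psi^*(p)=\sup_{q'\in\mcl Q_\infty^\sS}\{\la p,q'\ra-\psi(q')\}.
\]
This function is convex and lower semicontinuous on $L^2$, and $\psi^*\ge\psi^*(0)=0$ by \eqref{e.lip}. If $p\in\mcl Q_\infty^\sS\setminus\mcl K$, then $p_s(r)>\lambda_{\infty,s}$ for some $s$ and $r$. Taking $q'_s$ to be a large multiple of $\mathbf 1_{[r,1)}$ and the other components to be zero, we see from \eqref{e.lip} that $\psi^*(p)=+\infty$. Since $\mcl K$ is compact in $L^2$ by Helly's theorem, we conclude that
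\begin{equation}\label{e.f}
f(t,q)=\max_{p\in\mcl K}\ell_p(t,q),\qquad\ell_p(t,q)=\la p,q\ra-\psi^*(p)+t\int_0^1\xi(p).
\end{equation}
In particular $f$ is jointly convex and Lipschitz, and
\begin{equation}\label{e.flip}
|f(t,q)-f(t,q')|\le|q-q'|_{L^1}.
\end{equation}
The proof of \eqref{e.main} needs nothing else from this section.

We next recall from \cite{CX} the notion of solution used in \cite{CIM}. For $\kappa,\kappa'\in L^2$, write $\kappa\preceq\kappa'$ if $\la\kappa,y\ra\le\la\kappa',y\ra$ for all $y\in\mcl Q_2^\sS$. Fix a Lipschitz function $\bar\xi$ on $\R_+^\sS$ that agrees with $\xi$ in the closed unit ball, and such that $\bar\xi$ and all the maps $\bar\xi(\cdot+b)-\bar\xi$ with $b\in\R_+^\sS$ are increasing in each coordinate. Set
\[
\mathsf H(\kappa)=\inf\Big\{\int_0^1\bar\xi(p):\ p\in\mcl Q_2^\sS,\ \kappa\preceq p\Big\}.
\]
By \cite[Lemmas~4.4 and~4.6]{CX}, such a $\bar\xi$ exists, and
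\begin{equation}\label{e.H}
\mathsf H\text{ is increasing for }\preceq,\qquad\mathsf H(p)=\int_0^1\xi(p)\quad\text{for }p\in\mcl K.
\end{equation}
A continuous function $u$ on $\R_+\times\mcl Q_2^\sS$ is a viscosity solution of the equation in \eqref{e.hj} if, for every smooth test function $\phi$, we have $\dr_t\phi\le\mathsf H(\dr_q\phi)$ at the local maxima of $u-\phi$ in $(0,\infty)\times\mcl Q_2^\sS$, and $\dr_t\phi\ge\mathsf H(\dr_q\phi)$ at its local minima. We will only use that $\phi$ is differentiable at the point in question. Two Lipschitz viscosity solutions with the same initial condition coincide \cite[Proposition~3.8 and Remark~4.8]{CX}.

\begin{proposition}\label{p.visc}
The function $f$ is the Lipschitz viscosity solution of \eqref{e.hj}.
\end{proposition}

Given the convexity of $\psi$, this is contained in \cite[Theorem~4.7]{CX}. We give a direct verification, in the spirit of \cite{BE}.

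\begin{proof}
Let $q\in\mcl P_k$. The choice $q'=q$ in \eqref{e.main} gives $f(0,q)\le\psi(q)$. The choice $p=\dr_q\psi(q)$ gives the reverse inequality, by Proposition~\ref{p.convex}. So $f(0,\cdot)=\psi$ by density. Now fix $t>0$, $q\in\mcl Q_2^\sS$ and a test function $\phi$, and put $a=\dr_t\phi(t,q)$ and $\kappa=\dr_q\phi(t,q)$.

\smallskip
\noindent\textit{Step 1. Local maxima.}
Suppose that $f-\phi$ has a local maximum at $(t,q)$, and let $p$ be optimal in \eqref{e.f}. Then $\ell_p-\phi$ also has a local maximum there. Varying $t$ gives $a=\int_0^1\xi(p)$, and moving $q$ in the directions of $\mcl Q_2^\sS$ gives $p\preceq\kappa$. By \eqref{e.H}, $a\le\mathsf H(\kappa)$.

\smallskip
\noindent\textit{Step 2. Local minima.}
Suppose that $f-\phi$ has a local minimum at $(t,q)$. For $y\in\mcl Q_2^\sS$, the convexity of $f$ on the segment from $(t,q)$ to $(0,y)$ gives
\begin{equation}\label{e.tangent}
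\psi(y)\ge f(t,q)-ta+\la\kappa,y-q\ra .
\end{equation}
For $\zeta\in L^2$, let $\chi(\zeta)=\min\{\psi^*(p):p\in\mcl K,\ \zeta\preceq p\}$, with $\min\emptyset=+\infty$. The function $\chi$ is convex and satisfies $\chi\ge\chi(0)=0$. It is lower semicontinuous because $\mcl K$ is compact. By \eqref{e.f} at $t=0$ and the bipolar theorem, its convex conjugate equals $\psi$ on the closed convex cone $\mcl Q_2^\sS$, and $+\infty$ elsewhere. The Fenchel--Moreau theorem and \eqref{e.tangent} give
\[
\chi(\kappa)=\sup_{y\in\mcl Q_2^\sS}\{\la\kappa,y\ra-\psi(y)\}\le\la\kappa,q\ra+ta-f(t,q).
\]
Choose $p\in\mcl K$ with $\kappa\preceq p$ and $\psi^*(p)=\chi(\kappa)$. By \eqref{e.H},
\[
f(t,q)\ge\ell_p(t,q)\ge\la\kappa,q\ra-\chi(\kappa)+t\mathsf H(\kappa)\ge f(t,q)-ta+t\mathsf H(\kappa).
\]
Hence $a\ge\mathsf H(\kappa)$.
\end{proof}

\section{Proof of the main result}\label{s.main}

Both bounds in \eqref{e.main} come from the next lemma. The secant velocity in its proof is the one used in \cite{CCM}.

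\begin{lemma}[Interpolation]\label{l.interp}
Let $N\ge1$ and $t\ge0$, and let $q\in\mcl P_k$ satisfy $\gap(q)\ge\eta>0$. There is a continuous map $\Gamma:\mcl K_k\to\mcl P_k$ such that, for every $p\in\mcl K_k$,
\[
|\bar F_N(t,q)-\mcl J_{t,q}(\Gamma(p),p)|\le\delta:=Ct\Big(\frac1k+\frac{k^2}{N\eta}\Big)+C(t+|q|_{L^1})\,|\lambda_N-\lambda_\infty|.
\]
\end{lemma}

\begin{proof}
For $x,x'\in\R_+^\sS$, let
\[
b(x,x')=\int_0^1\nabla\xi(\theta x+(1-\theta)x')\,\d\theta,\qquad\text{so that}\quad b(x,x')\cdot(x-x')=\xi(x)-\xi(x').
\]
By Lemma~\ref{l.xi}, the components of $b$ are nonnegative and increasing in each variable. Applied pointwise, $b$ therefore maps $\mcl P_k\times\mcl P_k$ to $\mcl P_k$. For $p\in\mcl K_k$, consider the finite-dimensional equation
\[
y(0)=q,\qquad y'(u)=b\big(\pi(t-u,y(u)),p\big)\qquad(0\le u\le t)
\]
in the open set $\{\gap>0\}$. By \eqref{e.mart} and Proposition~\ref{p.der}, the right side is bounded and continuous, and it is locally Lipschitz in $(y,p)$ uniformly in $u$. It takes values in $\mcl P_k$, so $\gap(y(u))\ge\eta$ for as long as the solution exists. The solution is thus defined on all of $[0,t]$, and $\Gamma(p):=y(t)$ depends continuously on $p$.

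With $\pi$ and $\dr_t\bar F_N$ evaluated at $(t-u,y(u))$, we have
\[
\frac{\d}{\d u}\Big(\bar F_N(t-u,y(u))-\la p,y(u)\ra\Big)=-\dr_t\bar F_N+\la\pi-p,b(\pi,p)\ra=-\dr_t\bar F_N+\int_0^1\xi(\pi)-\int_0^1\xi(p).
\]
Integrating over $[0,t]$ and using Corollary~\ref{c.hj}, we obtain
\[
\Big|\bar F_N(t,q)-\bar F_N(0,\Gamma(p))-\la p,q-\Gamma(p)\ra-t\int_0^1\xi(p)\Big|\le Ct\Big(\frac1k+\frac{k^2}{N\eta}\Big).
\]
By \eqref{e.init} and \eqref{e.lip}, replacing $\bar F_N(0,\Gamma(p))$ by $\psi(\Gamma(p))$ costs at most $|\lambda_N-\lambda_\infty|\,|\Gamma(p)|_{L^1}$. Since $|\Gamma(p)|_{L^1}\le|q|_{L^1}+Ct$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
In view of Proposition~\ref{p.visc}, only \eqref{e.main} remains to be shown. In the first two steps, $t$, $q$, $\Gamma$ and $\delta$ are as in Lemma~\ref{l.interp}.

\smallskip
\noindent\textit{Step 1. Lower bound.}
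Let $p\in\mcl K$ be optimal in \eqref{e.f}, and let $\bar p\in\mcl K_k$ be obtained by averaging $p$ over each interval $[l/k,(l+1)/k)$. Since $p$ is increasing and bounded by $\lambda_\infty$, we have $|p-\bar p|_{L^1}\le1/k$. Moreover, $p-\bar p$ is orthogonal to $q-\Gamma(\bar p)$. Therefore
\[
\bar F_N(t,q)+\delta\ge\mcl J_{t,q}(\Gamma(\bar p),\bar p)\ge\mcl J_{t,q}(\Gamma(\bar p),p)-\frac{Ct}k\ge f(t,q)-\frac{Ct}k .
\]

\smallskip
\noindent\textit{Step 2. Upper bound.}
The map $p\mapsto\dr_q\psi(\Gamma(p))$ is continuous from the finite-dimensional compact convex set $\mcl K_k$ to itself. By Brouwer's theorem, it has a fixed point $p$. For this $p$, Proposition~\ref{p.convex} says that $\Gamma(p)$ minimizes $\psi-\la p,\cdot\ra$ over $\mcl Q_\infty^\sS$. Hence
\[
\bar F_N(t,q)-\delta\le\mcl J_{t,q}(\Gamma(p),p)=\inf_{q'\in\mcl Q_\infty^\sS}\mcl J_{t,q}(q',p)\le f(t,q).
\]

\smallskip
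\noindent\textit{Step 3. General paths.}
Let $q\in\mcl Q_2^\sS$, and define $q^{(k)}\in\mcl P_k$ by
\[
q^{(k)}_{l,s}=k\int_{l/k}^{(l+1)/k}q_s(r)\,\d r+\frac{l+1}{k^2}.
\]
Then $\gap(q^{(k)})\ge k^{-2}$, and $q^{(k)}\to q$ in $L^1$. We apply Steps~1 and~2 to $q^{(k)}$ and let $N\to\infty$ with $k$ fixed. Together with \eqref{e.lip} and \eqref{e.flip}, this gives
\[
\limsup_{N\to\infty}|\bar F_N(t,q)-f(t,q)|\le2|q-q^{(k)}|_{L^1}+\frac{Ct}k .
\]
The right side tends to $0$ as $k\to\infty$.
\end{proof}

\begin{remark}
For fixed $t$ and bounded $q$, the choice $k=\lceil N^{1/5}\rceil$ in Step~3 gives $|\bar F_N(t,q)-f(t,q)|=O(N^{-1/5}+|\lambda_N-\lambda_\infty|)$. At $q=0$, the argument of \cite{CCM} gives the better exponent $1/4$.
\end{remark}

\small
\begin{thebibliography}{99}

\bibitem{AL} P.~M. Aronow and P.~Lopatto. Quantitative Parisi formulas and fluctuations in the Sherrington--Kirkpatrick model. Preprint, arXiv:2609.09103, 2026.

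\bibitem{BarM} J.~Barbier and N.~Macris. The adaptive interpolation method for proving replica formulas. Applications to the Curie--Weiss and Wigner spike models. \emph{J. Phys. A}, 52:294002, 2019.

\bibitem{BE} M.~Bardi and L.~C. Evans. On Hopf's formulas for solutions of Hamilton--Jacobi equations. \emph{Nonlinear Anal.}, 8:1373--1381, 1984.

\bibitem{BCMT} A.~Barra, P.~Contucci, E.~Mingione, and D.~Tantari. Multi-species mean field spin glasses. Rigorous results. \emph{Ann. Henri Poincar\'e}, 16:691--708, 2015.

\bibitem{BCHIM} J.~Boursier, H.-B. Chen, F.-H. Ho, V.~Issa, and J.-C. Mourrat. Free energy of non-convex vector spin glasses. Preprint, arXiv:2610.18744, version of December 2026.

\bibitem{BM} J.~Boursier and J.-C. Mourrat. Free energy of non-convex multi-species Ising spin glasses with external fields. Preprint, arXiv:2610.18350, 2026.

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

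\bibitem{CCM} F.~Camilli, P.~Contucci, and E.~Mingione. Interpolation is all you need: mean-field spin-glasses beyond convexity. Preprint, arXiv:2612.24240, 2026.

\bibitem{CIM} H.-B. Chen, V.~Issa, and J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. Preprint, arXiv:2606.16636, 2026.

\bibitem{CM} H.-B. Chen and J.-C. Mourrat. On the free energy of vector spin glasses with nonconvex interactions. \emph{Probab. Math. Phys.}, 6:1--80, 2025.

\bibitem{CX} H.-B. Chen and J.~Xia. Hamilton--Jacobi equations from mean-field spin glasses. \emph{Probab. Theory Related Fields}, 2025.

\bibitem{DM} T.~Dominguez and J.-C. Mourrat. \emph{Statistical mechanics of mean-field disordered systems: a Hamilton--Jacobi approach}. EMS Press, 2024.

\bibitem{GG} S.~Ghirlanda and F.~Guerra. General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity. \emph{J. Phys. A}, 31:9149--9155, 1998.

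\bibitem{Guerra} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 233:1--12, 2003.

\bibitem{Ho1} F.-H. Ho. A concavity theorem for the Parisi PDE. Preprint, arXiv:2606.15432, 2026.

\bibitem{Ho2} F.-H. Ho. Convergence of the free energy of vector spin glasses with non-convex interactions. Preprint, arXiv:2609.39307, 2026.

\bibitem{M1} J.-C. Mourrat. Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.}, 2:281--339, 2021.

\bibitem{M2} J.-C. Mourrat. Free energy upper bound for mean-field vector spin glasses. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 59:1143--1182, 2023.

\bibitem{PanQ} D.~Panchenko. A question about the Parisi functional. \emph{Electron. Commun. Probab.}, 10:155--166, 2005.

\bibitem{PanUltra} D.~Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.}, 177:383--393, 2013.

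\bibitem{PanMulti} D.~Panchenko. The free energy in a multi-species Sherrington--Kirkpatrick model. \emph{Ann. Probab.}, 43:3494--3513, 2015.

\bibitem{Talagrand} M.~Talagrand. The Parisi formula. \emph{Ann. of Math.}, 163:221--263, 2006.

\end{thebibliography}

\end{document}
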